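\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\fc}{\mathbb{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1}\par\nopagebreak}
\newcommand{\done}{\hfill$\Box$\medskip}

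\title[Subexponential Stability with $4n-4$ Frame Vectors]{Reconstruction from Magnitudes of $4n-4$ Frame Coefficients: Subexponential Stability in the Complex Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Balan proved that if the magnitudes of the frame coefficients determine every vector of $\C^n$ up to a global phase, then they do so with a positive stability constant $a_0$. His argument does not estimate this constant. We show that for every $n$ there is a frame of $4n-4$ unit vectors with $a_0\geq\exp(-Cn^{2/3}\log n)$. For infinitely many $n$ no smaller frame allows reconstruction at all. Hence the exponential instability at the critical redundancy that Balan and Wang conjectured for real frames does not extend to complex frames.
\end{abstract}

\maketitle

{\bf AMS (MOS) Subject Classification Numbers}: 42C15, 15A29, 14P10, 60D05

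\medskip

{\bf Key words:} Frame, phase retrieval, Lipschitz bound, critical redundancy

\section{Introduction}

This paper studies how stably a vector $x\in\C^n$ can be recovered, up to a global phase, from the numbers $|\ip{x}{f_k}|^2$, $1\le k\le m$, when the frame $\{f_1,\dots,f_m\}$ is about as small as injectivity allows.

The main theorem of Balan \cite{Bal16} says that injectivity is equivalent to a lower Lipschitz inequality with some constant $a_0>0$. The same constant bounds the Fisher information from below. Related injectivity criteria were found independently in \cite{BCMN14}, and the corresponding result for unsquared magnitudes is in \cite{BZ16}. The positivity of $a_0$ comes from compactness, so the theorem leaves its size open.

Injectivity itself is well understood. It requires $m\geq 4n-O(\log n)$ \cite{HMW13}. It holds for the frames of $4n-4$ vectors of Bodmann and Hammen \cite{BH15}, and for generic frames of that size \cite{CEHV15}. When $n-1$ is a power of two, $4n-4$ is the minimum \cite{CEHV15}. Smaller injective frames exist for $n=4$ \cite{Vin15} and for $n=6$ \cite{Kim26}.

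Good stability bounds have needed more vectors. Gaussian frames are well conditioned once $m$ is a large multiple of $n$ \cite{CL14}, and the limiting condition numbers at high redundancy are known \cite{XXX24,PHH25}. Error bounds for structured frames of $6n-3$ and $5n-6$ vectors appear in \cite{BH17} and \cite{Kech18}. We know of no earlier bound of the form $a_0\geq e^{-o(n)}$ for $4n+O(1)$ unit vectors.

The real case suggests that no such bound should exist. There the critical size is $2n-1$ \cite{BCE06}, and Balan and Wang \cite{BW15} conjectured that every frame of this size is exponentially unstable (see also \cite{Rand26}). Exponential instability has recently been proved for real Gaussian and more general random frames, with base $4$ \cite{YWS26,Hag26}.

We prove that complex frames behave differently: $4n-4$ unit vectors can achieve $a_0\geq\exp(-Cn^{2/3}\log n)$. The frame is built from blocks of about $n^{1/3}$ strongly correlated vectors, and the blocks are placed independently at random.

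Several ingredients have earlier sources. Measuring a polynomial on two lines or circles and composing the two reflections is the idea of Jaming \cite{Jam14} and of \cite{BH15}; it is also used in \cite{Kim26}. We iterate it along a chain of dihedral groups. Ordering a Hermitian matrix by its antidiagonals is familiar from \cite{HMW13,Kech18}. Our count of dimensions follows \cite{BCE06,CEHV15}, and estimating condition numbers through volumes of tubes goes back at least to \cite{Dem88}.

Section \ref{sec2} fixes the notation and recalls the results we use. Section \ref{sec3} states and proves the main theorem. Section \ref{sec4} derives error bounds for reconstruction, and section \ref{sec5} contains conclusions.

\section{Background\label{sec2}}

\subsection{Problem Definition and Notations}

For a frame $\fc=\{f_1,\dots,f_m\}$ of $\C^n$, $n\geq2$, set
\[ \alpha(x)=\left(|\ip{x}{f_k}|^2\right)_{1\le k\le m}. \]
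We regard $\alpha$ as a map on $\C^n$ modulo unimodular scalars. For matrices, $\norm{\cdot}$, $\norm{\cdot}_2$ and $\norm{\cdot}_1$ are the operator, Frobenius and nuclear norms. The {\em stability constant} $a_0(\fc)$ is the largest number such that
\begin{equation}\label{eq:a0}
\norm{\alpha(x)-\alpha(y)}^2\geq a_0(\fc)\,\norm{xx^*-yy^*}_1^2\qquad\text{for all }x,y\in\C^n .
\end{equation}

For complex numbers $x,y$ write $[x,y]=\im(y\bar x)$. For vectors the bracket is taken entrywise. It is $\R$-bilinear and alternating, and it does not change when both arguments are multiplied by the same unimodular scalar. The number $[x,y]$ is the determinant of $x,y$ viewed as vectors of $\R^2$. Looking at the smaller singular value we get
\begin{equation}\label{eq:sv}
|[x,y]|\le\tau\ \Longrightarrow\ |x\cos\varphi+y\sin\varphi|\le\sqrt\tau\ \text{ for some }\varphi\in\R .
\end{equation}
In that case $(x,y)$ is within $\sqrt\tau$ of a pair whose bracket is zero.

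Two vectors $u,v$ are {\em real-orthonormal} if $\norm u=\norm v=1$ and $\re\ip uv=0$. We identify a pair $(u,v)$ with the matrix having these columns. Such matrices form a real Euclidean space with norm $\norm\cdot_2$. Distances and volumes refer to this structure, and $\BB(t)$ is the closed ball of radius $t$ about the origin.

The space of complex polynomials of degree at most $j$ is denoted $\Pc_j$. It is identified with $\C^{j+1}$ through the coefficients, indexed from $0$. We write $|f|_\infty$ for the maximum of $|f|$ on the closed unit disc. A standard complex Gaussian variable has density $\pi^{-1}e^{-|z|^2}$. The letter $C$ stands for an absolute constant that may change from line to line.

\subsection{Existing Results}

\begin{thm}[\cite{Bal16}, Theorems 3.1 and 4.1]\label{th2.1}
The map $\alpha$ is injective if and only if $a_0(\fc)>0$. Moreover $a_0(\fc)$ is the best constant in the inequality
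\[ \sum_{k=1}^m\left(\re(\ip u{f_k}\ip{f_k}v)\right)^2\geq a_0\left(\norm u^2\norm v^2-(\im\ip uv)^2\right),\qquad u,v\in\C^n . \]
\end{thm}

Replace $v$ by $iv$. Both sides are then unchanged when a real multiple of $u$ is added to $v$. Therefore
\begin{equation}\label{eq:a0min}
a_0(\fc)=\min\left\{\sum_{k=1}^m\big[\ip u{f_k},\ip v{f_k}\big]^2~:~u,v\text{ real-orthonormal}\right\}.
\end{equation}

\begin{thm}[\cite{CEHV15}]\label{th2.2}
If $m\geq4n-4$ then $\alpha$ is injective for a generic frame. If $n-1$ is a power of two and $m<4n-4$ then $\alpha$ is never injective.
\end{thm}

We also use the following general facts.

\begin{thm}\label{th2.3}
\mbox{}
\begin{enumerate}
\item (\cite{Hei83}) Define the degree of a complex affine variety as the sum of the degrees of its irreducible components. A variety defined by $e$ equations of degree at most $4$ has degree at most $4^e$. Taking the closure of a linear projection does not increase the degree. A proper subvariety of degree $D$ lies in the zero set of a nonzero polynomial of degree at most $D$.
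\item (\cite{BL23}, Theorem 1.1) Let $Z\subset\R^M$ be a set of dimension at most $D$ defined by equations of degree at most $2$, and let $0<t\le a$. The points within $t$ of $Z$ fill at most a fraction $(CM)^M(t/a)^{M-D}$ of any ball of radius $a$. By packing, the part of $Z$ in such a ball can be covered by $(CM)^M(a/t)^D$ balls of radius $t$.
\item (\cite{Ede88}) The least singular value of an $n\times n$ standard complex Gaussian matrix is below $t$ with probability at most $nt^2$.
\end{enumerate}
\end{thm}

\section{New Analysis Results\label{sec3}}

This section contains our estimate of the constant in Theorem \ref{th2.1}.

\begin{thm}\label{t3.1}
There is an absolute constant $C$ with the following property. Let $n\geq2$, $1\le s\le n$ and $m=4n-5+s$. Then there is a frame $\fc$ of $m$ unit vectors in $\C^n$ such that
\begin{equation}\label{eq:main}
a_0(\fc)\geq\exp\left(-C\,(n/s)^{2/3}\log n\right).
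\end{equation}
In particular, for $m=4n-4$ one can achieve $a_0(\fc)\geq\exp(-Cn^{2/3}\log n)$.
\end{thm}

The proof is given in section \ref{subsec3.4}.

\begin{remark}
The conjecture of \cite{BW15} implies that real frames of $2n-1$ unit vectors satisfy $a_0\le C\beta^n$ for some $\beta<1$. It was stated for real frames only. Theorem \ref{t3.1} shows that the analogous statement for $4n-4$ complex vectors is false. By Theorem \ref{th2.2} it fails even in dimensions where $4n-4$ is the smallest size of an injective frame.
\end{remark}

\begin{remark}
The plan is as follows. We bound the probability that a random frame is unstable by a product of Gaussian areas, one for each independent group of vectors. A single Gaussian vector contributes the cone $\{[x,y]=0\}\subset\C^2$, whose area is $\pi/2$ times that of a hyperplane. For independent vectors this product is exponential in $n$. We design a group of $2d$ vectors that contributes a factor only polynomial in $n$, at the price of a conditioning loss $n^{O(d^2)}$. The total loss is $n^{O(n/d+d^2)}$ when $s=1$, and we take $d$ near $n^{1/3}$.
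\end{remark}

\begin{corollary}\label{cor3.1}
The bound (\ref{eq:main}) is also attained by Parseval frames of $m$ vectors, with a different constant $C$.
\end{corollary}

\subsection{Analysis of a system of $2d$ functionals\label{subsec3.1}}

The pairs $(u,v)\in\Pc_j\times\Pc_l$ with $j<l$ and $j+l=d$ depend on $2d$ essential real parameters. One would therefore expect $2d$ bracket equations to have solutions. When $d$ is a power of two, the equations can be chosen to have none with $j\geq1$.

\begin{lemma}\label{l3.1}
There is an absolute constant $C_0$ with the following property. Let $d\geq2$ be a power of two and $\Gamma=d^{C_0d}$. There is a linear map $F=(\ell_1,\dots,\ell_{2d}):\Pc_{d-1}\to\C^{2d}$ with $\norm F\le\Gamma$ and $|\ell_k(1)|\geq1/\Gamma$ for all $k$, such that
\begin{equation}\label{eq:hidden}
\norm{[Fu,Fv]}\geq1/\Gamma
\end{equation}
whenever $u\in\Pc_j$ and $v\in\Pc_l$ are real-orthonormal, $j,l\geq1$ and $j+l\le d$.
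\end{lemma}

\pf{Lemma \ref{l3.1}}

It is enough to treat $1\le j\le d/2$ and $l=d-j$. Call $(u,v)$ a {\em null pair} of $F$ if $u\in\Pc_j$ and $v\in\Pc_{d-j}$ for such a $j$, the two are linearly independent over $\R$, and $[Fu,Fv]=0$. This property survives nonzero real scalings of $u$ and $v$, addition of a real multiple of $u$ to $v$, and multiplication of both by a unimodular scalar.

{\em Step 1: an exceptional hypersurface.} We claim that there is a nonzero real polynomial $\Theta$ in the $4d^2$ real coordinates of $F$, of degree at most $C^d$, that vanishes whenever $F$ has a null pair with $\ell_k(u)=0$ for some $k$.

Fix $j$ and $k$. By the operations above we may assume that $u_e=1$ and $\re v_e=0$ for some index $e$, and that one of the remaining real coordinates of $v$ equals $1$. The pair then lies in one of at most $2d^2$ real affine spaces of dimension $2(d+2)-4=2d$. Fix one of them and complexify, treating the conjugates of $u,v,\ell_\nu$ as independent variables $u',v',\ell'_\nu$. The conditions become
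\[ \ell_\nu(v)\ell'_\nu(u')=\ell_\nu(u)\ell'_\nu(v')\quad(\nu\neq k),\qquad \ell_k(u)=\ell'_k(u')=0 . \]
On the complexified affine space we have $u_e=u'_e=1$, $v_e+v'_e=0$ and $(v,v')\neq0$. Hence $v\otimes u'\neq u\otimes v'$. Indeed, equality of the $(e,e)$ entries would give $v_e=v'_e=0$, and equality of row and column $e$ would then give $v=v'=0$.

So for each fixed $(u,v,u',v')$ the equations define a set of codimension $2d+1$ in the variables $\ell_\nu,\ell'_\nu$. The whole solution variety has dimension at most $2d+4d^2-(2d+1)=4d^2-1$. By Theorem \ref{th2.3}(1) its projection to these variables is annihilated by a nonzero polynomial of degree at most $4^{2d+1}$. Keep its real or its imaginary part, whichever is nonzero, and multiply over all choices. This proves the claim. We also include in $\Theta$ the factor $\prod_k\re\ell_k(1)$.

{\em Step 2: choice of the functionals.} Consider the following subsets of the closed unit disc: the $d+1$ singletons $\{e/d\}$, $0\le e\le d$, and the sets
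\[ O_{h,e}=\left\{z~:~z^h=i\sqrt{2he/d}\,\right\},\qquad h=1,2,4,\dots,\frac d2,\quad 1\le e\le\frac d{2h}. \]
There are $(d+1)+(d-1)=2d$ of them. List them as $O_1,\dots,O_{2d}$. For $0<\lambda\le1$, to be fixed in Step 3, put
\[ \ell_k(f)=\sum_{z\in O_k}c_{k,z}f(z)+\lambda g_k(f), \]
where $c_{k,z}\in\C$ and $g_k$ is a linear functional. The parameters are the real and imaginary parts of the $c_{k,z}$ and of the coefficients of the $g_k$. There are at most $8d^2$ of them, and we let each range over $[-1,1]$.

The linear map from parameters to $F$ is onto, so $\Theta$ is a nonzero polynomial in the parameters. By Markov's inequality its partial derivatives on the parameter cube are at most $(\deg\Theta)^2\max|\Theta|$. Looking near a point where $|\Theta|$ is largest, we find a subcube of half-side $\theta\geq C^{-d}$ on which $\Theta\neq0$. The number $\theta$ does not depend on $\lambda$. Let $Q$ be the concentric cube of half-side $\theta/2$.

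If the parameters lie in $Q$ and $(u,v)$ is a null pair, then
\begin{equation}\label{eq:nocancel}
\ell_k(u)\neq0\quad\text{and}\quad|\ell_k(u)|\geq\tfrac\theta2\,|u(z)|\qquad(z\in O_k,\ 1\le k\le2d).
\end{equation}
Otherwise a change of one $c_{k,z}$ by less than $\theta/2$ would make $\ell_k(u)=0$. The pair would still be null, so $\Theta$ would vanish in the subcube.

{\em Step 3: there is no null pair for parameters in $Q$.} Suppose there is one. We may take it real-orthonormal. Write $X\lesssim Y$ for $X\le C^dY$, with $C$ independent of $\lambda$. Put $a(z)=(u(z),v(z))$ and $a^\#(z)=\overline{a(\bar z)}$. For $a,b\in\C^2$ let $a\wedge b=a_1b_2-a_2b_1$. We use the identities
\begin{gather}
(a\wedge c)\,b=(a\wedge b)\,c+(b\wedge c)\,a,\label{eq:pl1}\\
|a\wedge b|^2=|a\wedge\bar b|^2+(a\wedge\bar a)(b\wedge\bar b).\label{eq:pl2}
\end{gather}
For $|\omega|=1$ define
\[ D_\omega(z)=a(z)\wedge a(\omega z),\qquad E_\omega(z)=a(z)\wedge a^\#(\omega z). \]
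These polynomials have degree at most $j+(d-j)=d$. Set
\[ \mu_h=\lambda+\max_{\omega^h=1}\max\left(|D_\omega|_\infty,|E_\omega|_\infty\right). \]

We first show that one equation controls all points of $O_k$:
\begin{equation}\label{eq:spread}
|a(z)\wedge\overline{a(z)}|\lesssim\lambda+\max_{z'\in O_k}|a(z')\wedge a(z)|\qquad(z\in O_k).
\end{equation}
Since $\ell_k(u)\neq0$ and the pair is null, $\ell_k(v)=t\ell_k(u)$ with $t$ real. Hence
\[ \tfrac12|a(z)\wedge\overline{a(z)}|\le|u(z)|\,|v(z)-tu(z)|=\frac{|u(z)|}{|\ell_k(u)|}\,\big|(\ell_k(u),\ell_k(v))\wedge a(z)\big| . \]
The quotient is at most $2/\theta$ by (\ref{eq:nocancel}). Expanding $\ell_k$ in the last factor gives (\ref{eq:spread}).

For the singletons, (\ref{eq:spread}) says that $|E_1(e/d)|\lesssim\lambda$ for $0\le e\le d$. Lagrange interpolation at these equally spaced nodes gives $|E_1|_\infty\lesssim\lambda$. Since $D_1=0$, we have $\mu_1\lesssim\lambda$.

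Next we prove $\mu_{2h}\lesssim\mu_h$ for $h=1,2,4,\dots,d/2$. Let $\omega=e^{i\pi/h}$. A root of unity of order dividing $2h$ has the form $\omega'$ or $\omega\omega'$, with $(\omega')^h=1$. Apply (\ref{eq:pl1}) with $b=a(\omega z)$, and with $c=a(\omega\omega'z)$ or $c=a^\#(\omega\omega'z)$. Take first components. We have $|u|_\infty\geq1$, and $|f|_\infty|g|_\infty\le2^{\deg f+\deg g}|fg|_\infty$ by multiplicativity of the Mahler measure. Therefore
\begin{equation}\label{eq:tri}
\mu_{2h}\lesssim\mu_h+|D_\omega|_\infty .
\end{equation}

Let $z\in O_{h,e}$ and $z'\in\omega O_{h,e}=\overline{O_{h,e}}$. The quotient of two points of $O_{h,e}$ is an $h$-th root of unity, so (\ref{eq:spread}) gives $|a(z)\wedge\overline{a(z)}|\lesssim\mu_h$. Furthermore $(\bar z'/z)^h=1$ and $(\bar z'/z')^{2h}=1$, so
\[ |a(z)\wedge\overline{a(z')}|=|E_{\bar z'/z}(z)|\le\mu_h,\qquad |a(z')\wedge\overline{a(z')}|=|E_{\bar z'/z'}(z')|\le\mu_{2h}. \]
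By (\ref{eq:pl2}), $|a(z)\wedge a(z')|^2\lesssim\mu_h\mu_{2h}$. Thus
\begin{equation}\label{eq:nodes}
|D_\omega(z)|\lesssim\sqrt{\mu_h\mu_{2h}}\qquad\text{whenever }z^{2h}=-\frac{2he}d,\quad1\le e\le\frac d{2h}.
\end{equation}
Since $D_\omega(0)=0$, we can write $D_\omega(z)=\sum_{\nu=1}^{2h}z^\nu H_\nu(z^{2h})$ with $\deg H_\nu<d/2h$. Fourier inversion over the $2h$ points in (\ref{eq:nodes}), where $|z|^\nu\geq1/d$, bounds each $H_\nu(-2he/d)$. Interpolation at these $d/2h$ equally spaced nodes gives $|D_\omega|_\infty\lesssim\sqrt{\mu_h\mu_{2h}}$. Together with (\ref{eq:tri}) this proves $\mu_{2h}\lesssim\mu_h$.

Iterating, we obtain $\mu_d\le d^{Cd}\lambda$. On the other hand,
\[ E_\omega(z)=\sum_{0\le e,\nu<d}(u_e\bar v_\nu-v_e\bar u_\nu)\,z^{e+\nu}\omega^\nu . \]
Fourier inversion over $\omega^d=1$ shows that every entry of $uv^*-vu^*$ is at most $\mu_d$ in modulus. As $\ip uv$ is imaginary, $\norm{uv^*-vu^*}_2^2=2+2|\ip uv|^2\geq2$. Hence $\mu_d\geq1/d$. This is a contradiction if $\lambda=d^{-C'd}$ with $C'$ large, and we fix $\lambda$ in this way.

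{\em Step 4: the estimate.} Let $F$ correspond to the center of $Q$. Then $\norm F\le Cd^2$. Also $|\ell_k(1)|\geq\lambda\theta/2$, because $\re\ell_k(1)$ does not vanish on $Q$. Suppose that a real-orthonormal pair of the stated degrees has $\norm{[Fu,Fv]}\le(\lambda\theta/2)^2$. By (\ref{eq:sv}), for each $k$ there is a unit vector $w_k$ in the real span of $u,v$ with $|\ell_k(w_k)|\le\lambda\theta/2$. Replace $\ell_k$ by $\ell_k-\ell_k(w_k)\ip\cdot{w_k}$. This is a change of $g_k$ that stays inside $Q$, and it makes $(u,v)$ a null pair. This contradicts Step 3.\done

\subsection{Analysis of one block\label{subsec3.2}}

From now on $n$ exceeds a sufficiently large absolute constant, and $d$ is a power of two with $2\le d\le2n^{1/3}$. Put
\[ \delta=n^{-C_1d},\qquad\epsilon=n^{-C_2d}. \]
The constant $C_1\geq20$ is fixed in the proof of Lemma \ref{l3.4}. The constant $C_2$ is then taken large in terms of $C_0$ and $C_1$.

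Write $\C^{3d}=\Pc_{d-1}\oplus\C^{2d}$, with coordinates indexed by $0\le e<3d$. With $F$ from Lemma \ref{l3.1}, define
\[ L(x',x'')=Fx'+x'',\qquad\Delta=\operatorname{diag}\left(\epsilon^{\min(e,d)}\right)_{0\le e<3d},\qquad V=L\Delta . \]
The $2d$ rows of $V$ form our block. Note that $\norm V\le\norm L\le2\Gamma$, and that $V$ has a right inverse of norm $\epsilon^{-d}$. Let
\[ Z=\{(u,v)\in\C^{3d\times2}~:~[Vu,Vv]=0\}. \]
Since $V$ is onto, $Z$ has real dimension $12d-2d=10d$. It is defined by quadrics.

The next two lemmas describe $Z$. Where $u_0$ or $v_0$ is not small, $Z$ is a small smooth perturbation of a two-parameter family of subspaces. The rest of $Z$ stays close to a set of dimension $10d-1$.

\begin{lemma}\label{l3.2}
Let $(u,v)\in Z$ and $\norm{(u,v)}_2\le2n^2$.
\begin{enumerate}
\item We have $|[u_e,v_e]|\le2n^2\delta$ for $0\le e\le d/2$.
\item Suppose $|u_0|,|v_0|<\delta/2$. Then there are $\varphi\in\R$ and integers $j,l\geq1$ with $j+l=d+1$ such that the first $j$ coordinates of $u\cos\varphi+v\sin\varphi$ and the first $l$ coordinates of $v\cos\varphi-u\sin\varphi$ have modulus less than $\delta$.
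\end{enumerate}
\end{lemma}

\begin{lemma}\label{l3.3}
There is a real subspace $\Wc\subset\C^{3d}$ of dimension $4d-1$ with the following property. Let
\begin{align*}
\Lambda&=\{(p,g)~:~p\in\C^{3d},\ p_0\in\R,\ g\in\Wc\},\\
\Omega&=\{(p,g)\in\Lambda~:~p_0\geq\delta/4,\ \norm{(p,g)}_2\le n^3\}.
\end{align*}
There is a smooth map $\psi:\Omega\to\C^{3d}$, bounded by $n^{-21}$ together with its first two derivatives, such that every $(u,v)\in Z$ with $\norm{(u,v)}_2\le2n^2$ and $|u_0|\geq\max(|v_0|,\delta/2)$ has the form
\begin{equation}\label{eq:param}
(u,v)=e^{i\beta}\big(p,\ tp+g+\psi(p,g)\big).
\end{equation}
Here $|t|\le1$, $0\le\beta\le2\pi$, $(p,g)\in\Lambda$, $p_0\geq\delta/2$ and $\norm{(p,g)}_2\le6n^2$.
\end{lemma}

\pf{Lemma \ref{l3.2}}

Choose $\varphi$ so that $p=u\cos\varphi+v\sin\varphi$ and $q=v\cos\varphi-u\sin\varphi$ satisfy $\re\ip{\Delta p}{\Delta q}=0$. Then $(p,q)\in Z$. Let $j$ be the first index $e<d$ with $|p_e|\geq\delta$, and let $j=d$ if there is none. Define $l$ from $q$ in the same way. Put $j'=\max(j,1)$ and $l'=\max(l,1)$. We claim that $j'+l'\geq d+1$.

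Suppose not. Then $j,l<d$. We have $\norm{\Delta p}\geq\delta\epsilon^j$, while the coordinates of $\Delta p$ with index above $j$ have total norm at most $2n^2\epsilon^{j+1}$. So $\Delta p/\norm{\Delta p}$ is within $2n^2\epsilon/\delta$ of $\Pc_{j'}$. Likewise $\Delta q/\norm{\Delta q}$ is within $2n^2\epsilon/\delta$ of $\Pc_{l'}$. These two unit vectors are real-orthonormal, and the bracket of their images under $L$ is zero.

Project them to $\Pc_{j'}$ and $\Pc_{l'}$, and apply the real Gram--Schmidt process starting from the smaller space. We obtain a real-orthonormal pair in $\Pc_{j'}\times\Pc_{l'}$ for which the left side of (\ref{eq:hidden}) is at most $C\Gamma^2n^2\epsilon/\delta$. For large $C_2$ this is less than $1/\Gamma$, a contradiction.

The claim gives $\max(j,l)\geq d/2+1$. Since $[u_e,v_e]=[p_e,q_e]$, (1) follows. In case (2) we have $j,l\geq1$, hence $j+l\geq d+1$, and we may decrease $j,l$ until equality holds.\done

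\pf{Lemma \ref{l3.3}}

Let $\mathbf 1$ be the coordinate vector of index $0$, and write $B(p,g)=[Lp,Lg]\in\R^{2d}$. Put $\Vc_0=\{g\in\Pc_{d-1}:\re g_0=0\}$, a real space of dimension $2d-1$. By (\ref{eq:hidden}) with $u=1$, $j=1$ and $l=d-1$, we have $\norm{B(\mathbf1,g)}\geq\norm g/\Gamma$ on $\Vc_0$. So $B(\mathbf1,\Vc_0)$ is a hyperplane of $\R^{2d}$. Let $\nu$ be a unit normal to it.

Let $\xi=(i\nu_k\ell_k(1))_k$, regarded as a vector in the summand $\C^{2d}$ of $\C^{3d}$. Then $\norm\xi\geq1/\Gamma$, and
\begin{equation}\label{eq:xi}
\ip{B(\mathbf1,g)}\nu=\re\ip g\xi\qquad(g\in\C^{2d}).
\end{equation}
Set $\Vc=\Vc_0\oplus\R\xi$ and $\Wc=\{g\in\C^{2d}:\re\ip g\xi=0\}$. Their real-orthogonal sum is $\{g\in\C^{3d}:\re g_0=0\}$. The matrix $\Delta$ preserves $\Vc$ and acts on $\Wc$ as the scalar $\epsilon^d$.

By (\ref{eq:xi}), $B(\mathbf1,\cdot)$ is a bijection from $\Vc$ to $\R^{2d}$, and its inverse has norm at most $\Gamma^C$. Hence, for $\norm y\le\Gamma^{-C}$, the operator
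\[ H(y)=\big(B(\mathbf1+y,\cdot)|_\Vc\big)^{-1}B(\mathbf1+y,\cdot)|_\Wc\ :\ \Wc\to\Vc \]
is well defined, and $H$ and its first two derivatives are bounded by $\Gamma^C$. Again by (\ref{eq:xi}), $H(0)$ takes its values in $\Vc_0$.

On $\Omega$ put
\[ y(p)=\frac{\Delta p}{p_0}-\mathbf1,\qquad\psi(p,g)=-\epsilon^d\Delta^{-1}H(y(p))\,g . \]
The map $y$ and its first two derivatives are bounded by $C\epsilon n^3\delta^{-3}$. The operator $\epsilon^d\Delta^{-1}$ has norm $1$, and its restriction to $\Vc_0$ has norm $\epsilon$. Write $H(y)=H(0)+(H(y)-H(0))$. We see that $\psi$ and its first two derivatives are bounded by $\epsilon(n\Gamma/\delta)^C$. This is at most $n^{-21}$ for large $C_2$.

Now let $(u,v)$ be as in the statement. Put $\beta=\arg u_0$, $p=e^{-i\beta}u$ and $t=\re(v_0/u_0)$. The vector $e^{-i\beta}v-tp$ has an imaginary coordinate of index $0$, so it equals $g+g'$ with $g\in\Wc$ and $g'\in\Vc$. The stated bounds on $t,p,g$ are clear. The equation $[Vu,Vv]=0$ reads $B(\mathbf1+y(p),\epsilon^dg+\Delta g')=0$, which means $g'=\psi(p,g)$.\done

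We now measure the size of $Z$. For $\rho>0$, a {\em $(D,\rho)$-plate} is a set
\[ c+\sum_{j=1}^D\left\{xe_j:|x|\le\tfrac12\right\}+\BB(\rho n^{-10}),\qquad\norm{e_j}_2\le(1+1/n)\rho . \]
The {\em edges} $e_j$ may be dependent or zero. The {\em weight} of the plate is
\[ e^{-\norm c_2^2}\,(\rho/\sqrt\pi)^D . \]
For comparison, a linear subspace of dimension $D$ is covered by plates of total weight close to $1$ when $\rho$ is small. Call $A\in\C^{2\times2}$ {\em admissible} if $\norm A\le2$ and $\norm{A^{-1}}\le n^6$.

\begin{lemma}\label{l3.4}
Let $A$ be admissible and $0<\rho\le\delta^2$. The set
\[ \{X\in\C^{3d\times2}~:~XA\in Z,\ \norm X_2\le n^2\} \]
is covered by finitely many $(10d,\rho)$-plates of total weight at most $n^{21}$.
\end{lemma}

\pf{Lemma \ref{l3.4}}

Write $(u,v)=XA$, so that $\norm{(u,v)}_2\le2n^2$.

{\em Case 1: $|u_0|,|v_0|<\delta/2$.} By Lemma \ref{l3.2}(2), $(u,v)$ is within $\sqrt{2d}\,\delta$ of a real subspace of dimension $12d-2(d+1)=10d-2$, determined by $j$ and $\varphi$. Restrict $\varphi$ to a grid of mesh $\delta/(2n^2)$ and take a $\delta$-net in each resulting subspace. This covers all such $(u,v)$ by $n^{Cd}\delta^{1-10d}$ balls of radius $n\delta$.

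The corresponding $X$ lie in the same number of balls of radius $n^7\delta$. Apply Theorem \ref{th2.3}(2) to $ZA^{-1}$ in each of them. We get a covering by at most
\[ n^{Cd}\delta^{1-10d}\cdot n^{Cd}(\delta/\rho)^{10d} \]
balls of radius $\rho n^{-10}$. These are plates with zero edges. Their total weight is at most $n^{Cd}\delta$, where $C$ does not depend on $C_1$ or $C_2$. We fix $C_1$ so that this is at most $1$.

{\em Case 2: $|u_0|\geq\max(|v_0|,\delta/2)$.} Let $T(t,\beta)=e^{i\beta}\left(\begin{smallmatrix}1&t\\0&1\end{smallmatrix}\right)$. With $W=(p,g)$, (\ref{eq:param}) reads
\[ X=\big(W\,T(t,\beta)+e^{i\beta}(0,\psi(W))\big)A^{-1}. \]
Cover the range of $(t,\beta)$ by $Cn^{20}\rho^{-2}$ squares of side $\rho n^{-10}$. Fix one of them, and let $T_0$ be the value of $T$ at its center. Use $W'=WT_0A^{-1}$ as a new variable. It ranges over the real subspace $\Lambda'=\Lambda T_0A^{-1}$ of dimension $10d-2$, and the map $W'\mapsto W$ has norm at most $4$. Denote the resulting parametrization by $X=\Psi(t,\beta,W')$.

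Tile $\Lambda'$ by cubes of side $\rho$. Consider a cell, that is, the product of our square and a cube, containing the parameters of a point of Case 2. Throughout the cell $W\in\Omega$. There the derivatives of $\Psi$ in $t$ and $\beta$, and all its second derivatives, are bounded by $n^{10}$. At the center of the square, $\Psi$ differs from the map $W'\mapsto W'$ by at most $n^{-14}$, and so does its derivative in $W'$.

The linearization of $\Psi$ at the center of the cell therefore maps the cell to a parallelepiped with $10d$ edges of length at most $(1+1/n)\rho$. The Taylor remainder is at most $n^{10}(n\rho)^2\le\rho n^{-10}$. Hence the image of the cell lies in a plate. Its center $c$ has norm at most $2n^2$ and is within $n^{-13}$ of every $W'$ in the cube. Consequently
\[ e^{-\norm c_2^2}\rho^{10d-2}\le C\int_{\rm cube}e^{-\norm{W'}_2^2}\,dW' . \]
The sum of these integrals over all cubes is at most $\pi^{(10d-2)/2}$. Summing over the squares gives total weight at most $Cn^{20}$.

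{\em Case 3: $|v_0|\geq\max(|u_0|,\delta/2)$.} Exchanging the two columns preserves $Z$ and admissibility. So this case reduces to Case 2.\done

\subsection{Analysis of a Gaussian volume\label{subsec3.3}}

The next estimate must not lose any factor exponential in $n$.

\begin{lemma}\label{l3.5}
Let $q=n-2$, $1\le s\le n$ and $m=4q+s+3$. Let $\Nc\subset\C^{b\times2}$ be a real subspace of dimension $m$, with orthogonal projection $P_\Nc$. Let $G_2$ be a $b\times q$ standard complex Gaussian matrix, and define $K:\C^{q\times2}\to\Nc$ by $KY=P_\Nc(G_2Y)$. For $t>0$ and $\kappa=\sqrt m\,n^4t$,
\[ \E\left[1_{\{\norm{G_2}\le n\}}\vol_m\big(K\BB(\kappa)+\BB(t)\big)\right]\le n^{Cs}\,\pi^{m/2}\,\frac{(q!)^2}{(2q)!}\,\kappa^{4q}\,t^{s+3}. \]
\end{lemma}

\pf{Lemma \ref{l3.5}}

Regard $K$ as a real $m\times4q$ matrix. The set $K\BB(\kappa)+\BB(t)$ lies in the image of the ball of radius $(1+1/m)^{1/2}$ under the matrix $(\kappa K,\sqrt m\,tI)$. The unit ball of $\R^m$ has volume at most $\pi^{m/2}/(2q)!$. So the volume in question is at most
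\begin{equation}\label{eq:ell}
\sqrt e\,\frac{\pi^{m/2}}{(2q)!}\,(\sqrt m\,t)^{s+3}\,\kappa^{4q}\det\left(K^TK+n^{-8}I\right)^{1/2}.
\end{equation}

The columns of $K$ form $q$ independent groups of four. A column $g$ of $G_2$ produces the projections of $(g,0)$, $(ig,0)$, $(0,g)$ and $(0,ig)$. Project these four vectors further to a fixed subspace of $\Nc$ of dimension $p$, and let $S$ be the sum of their squared lengths. If $(\nu',\nu'')$ runs through an orthonormal basis of that subspace, then
\[ S=\sum\left(|\ip g{\nu'}|^2+|\ip g{\nu''}|^2\right)=\ip{Hg}g, \]
where $H\geq0$ has trace $p$. Also $\norm H\le4$, because $S\le4\norm g^2$. Thus $\E S^2=p^2+\operatorname{tr}H^2\le p(p+4)$. The four projected vectors span a parallelepiped of volume at most $(S/4)^2$, whose expectation is at most $\frac p4(\frac p4+1)$.

Expose the groups one at a time, projecting each to the orthogonal complement of the previous ones. The successive dimensions are $m,m-4,\dots$, all at least $4$, unless the volume is already zero. So the expected volume spanned by any given collection of whole groups is at most
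\[ \Pi=\prod_{j=1}^q\left(j+\frac{s+3}4\right)\left(j+\frac{s+7}4\right)\le n^{Cs}(q!)^2 . \]

Let $v_J$ be the volume spanned by a set $J$ of columns. Expansion in principal minors gives
\[ \det\left(K^TK+n^{-8}I\right)^{1/2}\le\sum_Jn^{-4(4q-|J|)}v_J . \]
If $J$ omits $j$ columns, it consists of whole groups and at most $3j$ further columns. Each of the latter has length at most $n$ when $\norm{G_2}\le n$. The expectation of the sum on this event is therefore at most $\Pi(1+1/n)^{4q}\le e^4\Pi$. Substituting in (\ref{eq:ell}) proves the lemma.\done

\subsection{Proof of Theorem \ref{t3.1} and its Corollary \ref{cor3.1}\label{subsec3.4}}
\mbox{}

\pf{Theorem \ref{t3.1}}

For bounded $n$ the result follows from Theorems \ref{th2.1} and \ref{th2.2} by enlarging $C$. So let $n$ be large.

{\em Step 1: the frame.} Let $d$ be the power of two with $(n/s)^{1/3}<d\le2(n/s)^{1/3}$. Write $m=2dN+r$ with $0\le r<2d$, and put $b=3dN+r\le8n$. Let $\mathbf V$ be the $m\times b$ block diagonal matrix with $N$ blocks equal to $V$ and one $r\times r$ identity block. Let $G$ be a $b\times n$ standard complex Gaussian matrix. Define the frame $\fc_G$ by
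\[ \ip x{f_k}=(\mathbf VGx)_k,\qquad1\le k\le m . \]
Put $\Zc=\{(u,v)\in\C^{b\times2}:[\mathbf Vu,\mathbf Vv]=0\}$. It is the product of $N$ copies of $Z$ and of a set $Z'\subset\C^{r\times2}$ of dimension $3r$, also defined by quadrics.

For a number $0<\rho\le\delta^2$, to be chosen last, set
\[ \eta=\rho n^{-20},\qquad t=\rho n^{-9},\qquad\kappa=\sqrt m\,n^4t,\qquad\tau=\epsilon^{2d}\eta^2/m . \]

{\em Step 2: what instability implies.} Call a real-orthonormal pair $U\in\C^{n\times2}$ a {\em witness} for $G$ if its smaller singular value, as a complex matrix, is at least $n^{-5}$ and $\dist(GU,\Zc)\le\eta$. Let $\Ec$ be the event that $\norm G\le n$ and $G$ has a witness. We claim that
\begin{equation}\label{eq:red}
\PP\left(a_0(\fc_G)\le\tau^2\right)\le\PP(\Ec)+\tfrac14 .
\end{equation}

Consider the rows of $G$ with indices $0\le e\le d/2$ in each block, together with the last $r$ rows. Their number is $N(d/2+1)+r\geq m/4+N\geq n$. Let $G_0$ consist of a fixed choice of $n$ of them. By Theorem \ref{th2.3}(3) and the standard bound $\norm G=O(\sqrt n)$, with probability at least $3/4$ we have $\norm G\le n$ and the least singular value of $G_0$ is at least $1/n$.

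Assume this, and suppose $a_0(\fc_G)\le\tau^2$. Let $U=(u,v)$ attain the minimum in (\ref{eq:a0min}). Every entry of $[\mathbf VGu,\mathbf VGv]$ is at most $\tau$ in modulus. By (\ref{eq:sv}) and the right inverse of $\mathbf V$,
\[ \dist(GU,\Zc)\le\epsilon^{-d}\sqrt{m\tau}=\eta . \]
Apply Lemma \ref{l3.2}(1) to the blocks of a nearest point of $\Zc$, and sum over the rows of $G_0$. This gives $|\im\ip{G_0v}{G_0u}|\le3n^3\delta\le\frac12n^{-2}$. On the other hand,
\[ |\im\ip{G_0v}{G_0u}|\geq\norm{G_0u}^2-n^2\norm{v\pm iu}\geq n^{-2}-n^2\norm{v\pm iu} \]
for both signs. The singular values of $U$ are $\norm{v\pm iu}/\sqrt2$, so they are at least $n^{-5}$. Thus $U$ is a witness, and (\ref{eq:red}) follows.

{\em Step 3: localization.} Let $q=n-2$. Let $\mathcal C$ be the set of complex planes in $\C^n$ spanned by the columns of a matrix $\binom IY$ with $Y\in\C^{q\times2}$ and $\norm Y_2\le\kappa$. In this chart the invariant probability measure of the Grassmannian has density $\pi^{-2q}q!\,(q+1)!\det(I+Y^*Y)^{-n}$. Since $n\kappa^2\le1$, the measure of $\mathcal C$ is at least
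\[ e^{-1}\,\frac{(q!)^2}{(2q)!}\,\kappa^{4q}. \]

Let $\Ec'$ be the event that $\norm G\le n$ and $G$ has a witness whose complex span lies in $\mathcal C$. For a unitary $W$, the matrix $GW$ has the same law as $G$. If $U$ is a witness for $G$, then $W^*U$ is a witness for $GW$. Averaging over $W$ gives
\begin{equation}\label{eq:loc}
\PP(\Ec)\le e\,\frac{(2q)!}{(q!)^2}\,\kappa^{-4q}\,\PP(\Ec').
\end{equation}

Split $G=(G_1,G_2)$ into its first two and its last $q$ columns. On $\Ec'$ there is a witness $U=\binom IYA'$ with $\norm Y_2\le\kappa$. The set $\Zc$ is invariant under right multiplication by real invertible matrices and by unimodular scalars. We use this to normalize $A'$. A real matrix with singular values in $[1/2,2]$ makes its columns real-orthonormal. A rotation then makes the two entries of the first row orthogonal in $\R^2$, and the same then holds for the second row. After a phase we reach a matrix of the form
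\begin{equation}\label{eq:normal}
A''=\begin{pmatrix}\cos\varphi_1&i\cos\varphi_2\\ e^{i\varphi_3}\sin\varphi_1&ie^{i\varphi_3}\sin\varphi_2\end{pmatrix}
\end{equation}
with $\norm{(A'')^{-1}}\le4n^5$ and $\dist((G_1+G_2Y)A'',\Zc)\le2\eta$.

The family (\ref{eq:normal}) has an $\eta$-net with at most $C\eta^{-3}$ points. A net point $A$ within $\eta$ of $A''$ is admissible. Since $\norm{G_1+G_2Y}_2\le2n$, it satisfies
\begin{equation}\label{eq:EA}
\dist\left(G_1+G_2Y,\ \Zc A^{-1}\cap\BB(n^2)\right)\le n^8\eta .
\end{equation}
Let $\Ec_A$ be the event that $\norm G\le n$ and (\ref{eq:EA}) holds for some $Y$ with $\norm Y_2\le\kappa$. Then $\Ec'$ is contained in the union of at most $C\eta^{-3}$ events $\Ec_A$ with $A$ admissible.

{\em Step 4: the probability of $\Ec_A$.} Cover each of the $N$ factors $ZA^{-1}\cap\BB(n^2)$ as in Lemma \ref{l3.4}. If $r>0$, cover $Z'A^{-1}\cap\BB(n^2)$ by balls of radius $\rho n^{-10}$ using Theorem \ref{th2.3}(2). These balls are $(3r,\rho)$-plates of total weight at most $n^{Cd}$. Now take products. The $n^8\eta$-neighborhood of $\Zc A^{-1}\cap\BB(n^2)$ is covered by sets
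\[ c+Q+\BB(t). \]
Here $Q$ is a centered parallelepiped with $D=10dN+3r=4b-m$ edges of length at most $(1+1/n)\rho$, and
\begin{equation}\label{eq:weights}
\sum e^{-\norm c_2^2}(\rho/\sqrt\pi)^D\le n^{C(N+d)} .
\end{equation}

Fix one of these sets. Choose a real subspace $\mathcal T$ of dimension $D$ that contains $Q$. Its orthogonal complement $\Nc$ has dimension $m$. Let $K$ be as in Lemma \ref{l3.5}. If $\norm G\le n$ and $G_1+G_2Y\in c+Q+\BB(t)$ with $\norm Y_2\le\kappa$, then, because $n\kappa+t\le\rho/n$,
\[ G_1-c\ \in\ \big(Q+(\BB(\rho/n)\cap\mathcal T)\big)\times\big(K\BB(\kappa)+(\BB(t)\cap\Nc)\big)\ \subset\ \mathcal T\times\Nc . \]
By Steiner's formula, the first factor has $D$-dimensional volume at most $\prod_j(\norm{e_j}_2+2\rho/n)$. This is at most $C\rho^D$, since $D\le32n$. Moreover $\norm{G_1}_2\le2n$ and $\norm{G_1-c}_2\le n^2\rho$, so the Gaussian density at such a $G_1$ is at most $e\,\pi^{-2b}e^{-\norm c_2^2}$.

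Integrate first over $G_1$, and then over $G_2$ using Lemma \ref{l3.5}. Sum over the covering using (\ref{eq:weights}) and the identity $-2b+m/2=-D/2$. We obtain
\[ \PP(\Ec_A)\le n^{C(N+d+s)}\,\frac{(q!)^2}{(2q)!}\,\kappa^{4q}\,t^{s+3}. \]

{\em Step 5: conclusion.} Insert this bound in (\ref{eq:loc}). The factorials and the power of $\kappa$ cancel, and we are left with
\[ \PP(\Ec)\le n^{C(N+d+s)}\eta^{-3}t^{s+3}\le n^{C(N+d+s)}\rho^s . \]
Take $\rho=n^{-C_3(d+N/s)}$, with $C_3$ so large that $\rho\le\delta^2$ and $\PP(\Ec)\le1/8$. By (\ref{eq:red}), with probability at least $1/2$ we have both $\norm G\le n$ and
\[ a_0(\fc_G)>\tau^2=\epsilon^{4d}\eta^4/m^2\geq n^{-C(d^2+N/s)} . \]
Fix such a $G$ for which no frame vector is zero. All frame vectors have norm at most $2\Gamma n$. By (\ref{eq:a0min}), normalizing them decreases $a_0$ by a factor of at most $(2\Gamma n)^4\le n^{Cd}$. Finally $N\le5n/(2d)$, so $d^2+N/s\le C(n/s)^{2/3}$. This proves (\ref{eq:main}).\done

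\pf{Corollary \ref{cor3.1}}

Let $\fc$ be given by Theorem \ref{t3.1}, and let $S$ be its frame operator. Then $\norm S\le m$, and the frame $\{S^{-1/2}f_k\}$ is Parseval. Its measurements of $x$ are the measurements of $S^{-1/2}x$ by $\fc$. Since $\norm T_1\le m\norm{S^{-1/2}TS^{-1/2}}_1$ for every $T$, its stability constant is at least $a_0(\fc)/m^2$. The factor $m^2$ is absorbed in $C$.\done

\section{Performance Bounds on Reconstruction Algorithms\label{sec4}}

We record what Theorem \ref{t3.1} gives at the critical size. Write $\beta(x)=(|\ip x{f_k}|)_{1\le k\le m}$ and $d(x,y)=\min_\varphi\norm{x-e^{i\varphi}y}$.

\begin{corollary}\label{cor4.1}
For every $n\geq2$ there is a frame of $m=4n-4$ unit vectors in $\C^n$ such that the following hold with $L_n=\exp(Cn^{2/3}\log n)$.
\begin{enumerate}
\item For all $x,y\in\C^n$,
\[ L_n^{-1}\norm{xx^*-yy^*}_1\le\norm{\alpha(x)-\alpha(y)}\le\sqrt m\,\norm{xx^*-yy^*}_1 . \]
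\item For all $x,y\in\C^n$,
\[ (\sqrt2L_n)^{-1}d(x,y)\le\norm{\beta(x)-\beta(y)}\le\sqrt m\,d(x,y). \]
\item If $w=\alpha(x)+\nu$ and $\hat x$ minimizes $\norm{w-\alpha(\hat x)}$, then
\[ \norm{\hat x\hat x^*-xx^*}_1\le2L_n\norm\nu . \]
\end{enumerate}
\end{corollary}

\pf{Corollary \ref{cor4.1}}

The lower bound in (1) is Theorem \ref{t3.1}. The upper bounds in (1) and (2) hold for any $m$ unit vectors. For the lower bound in (2), combine (1) with $\norm{\alpha(x)-\alpha(y)}\le(\norm x+\norm y)\norm{\beta(x)-\beta(y)}$ and
\[ \norm{xx^*-yy^*}_1=d(x,y)\sqrt{\norm x^2+\norm y^2+2|\ip xy|}\geq d(x,y)\,\frac{\norm x+\norm y}{\sqrt2}. \]
For (3), minimality gives $\norm{\alpha(\hat x)-\alpha(x)}\le2\norm\nu$, and (1) applies.\done

\section{Conclusions\label{sec5}}

The stability constant of \cite{Bal16} can be as large as $\exp(-Cn^{2/3}\log n)$ with only $4n-4$ unit vectors. Thus at the critical size the best complex frames lose only $O(n^{2/3}\log n)$ bits of precision in the worst case. The frames are obtained by a random construction and are not explicit. The argument depends on Lemma \ref{l3.1}, which is specific to complex measurements, so it does not decide the real conjecture of \cite{BW15}. We do not know whether the exponent $2/3$ is optimal, or whether $4n-4$ vectors can achieve a polynomial bound.

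\end{document}
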